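# Who May Promise Whom? A Pure-Strategy Coase Theorem for Committees and Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of a committee take turns making irrevocable, non-negative transfer promises contingent on the outcome of a decision procedure. Information is complete, utility is transferable, and promises are unlimited in size and shape. We show that one round suffices for efficiency if each member has access to later speakers only, except the last, who may promise to everyone. Pure-strategy subgame perfect equilibria then exist, and all of them maximize total utility over the attainable outcomes. The result covers sincere voting under any deterministic ranking-based rule and strategic play of any finite perfect-information game without chance moves. It also covers any finite simultaneous game, provided the last speaker must leave a game with a pure equilibrium. No other single-round protocol has this property. With three or more members, neither does any finite protocol in which everyone may promise to everyone. For voting rules, one of our equilibria also resists all coalitions, which gives a noncooperative foundation to the strong equilibria of Lazrak and Zhang.

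**Keywords:** outcome-contingent promises, Coase theorem, vote trading, side payments, common agency

**JEL Codes:** C72, D62, D72

## 1 Introduction

A vote records who favors a decision, but not how much each voter has at stake. Legislators and creditors therefore surround their votes with promises: an amendment, a favor or a payment that falls due if a given outcome prevails. Whether such dealing improves collective decisions is a long-standing question (Casella and Macé, 2021). Following Coase (1960), one expects informed parties who can make enforceable promises to reach an efficient outcome. Jackson and Wilkie (2005) showed that this can fail when promises are unilateral, because each player uses them to bend the game in his own favor.

Lazrak and Zhang (2023) obtain a positive answer for a committee that votes on one reform under a quota rule. If promises cannot be withdrawn without consent, some profiles of promises resist every coalition, and all such profiles are efficient. These authors leave open how self-interested members would arrive at one, and what happens under more general forms of vote trading. Both questions are about institutions. *Under which rules of negotiation do individual promises lead to the efficient decision?*

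We study negotiations in which members speak in turn. A speaker may promise any non-negative amounts, contingent on any outcomes. Nobody signs a joint contract, and the committee's decision procedure is left as it is. The rules of negotiation only say who speaks when, and to whom promises may be addressed. We assume complete information, transferable utility and pure strategies.

Our first result concerns a *brokered round*. Each member speaks once and has access only to later speakers, except that the last speaker, the chair, has access to everyone. We prove that equilibria exist and that **every equilibrium maximizes total utility**. The chair can be any member and is as selfish as the others. The procedure can be any deterministic voting rule with sincere rankings, or any finite game of perfect information without chance moves. It can also be any finite simultaneous game, if the chair is required to leave a game that has a pure equilibrium.

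The proof rests on the following observation. To secure a member's cooperation, the chair must raise his payoff to the *maximum* of his payoffs over a certain set of outcomes. Suppose that the member has promised away everything he would get above some level $c$. A cap commutes with a maximum, so he has also capped at $c$ the price of his cooperation in every scheme the chair could devise. Promises on outcomes thus work as bids on all the chair's vote-buying schemes, although nobody can contract on those schemes.

Our second set of results shows that the routing of promises is essential. A single round guarantees efficiency if and only if it is brokered. Adding one forbidden link can make a three-member majority committee reject, in every equilibrium, an efficient reform that would pass without promises. Longer negotiations are no substitute. With three or more members, every finite protocol in which anyone may promise to anyone has an inefficient equilibrium for some committee. The restriction to pure strategies is also needed: with mixed play, no fixed finite protocol works for all $2\times2$ games.

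Finally, for voting rules we exhibit an equilibrium whose promises no coalition can block. Under a quota rule it is a strong equilibrium in the sense of Lazrak and Zhang, and we compute who pays.

**Related literature.** Three lines of work are close to ours.

The first is common agency. Prat and Rustichini (1998) prove that all equilibria are efficient when principals bid in sequence for the action of a single agent. This is our main result in the special case where the chair is a dictator and receives all promises. Our caps are the truthful schedules of Bernheim and Whinston (1986). When several agents take decisions, Prat and Rustichini (2003) show that simultaneous bidding produces a new kind of inefficiency. In our model every member is both a bidder and a decision maker. What we add is the reduction of this problem to a single agent's, and the exact conditions on a round under which efficiency follows. Our induction also resembles that of Echenique and Núñez (2025). Their mechanism, like that of Funaki et al. (2026), replaces the group's procedure by one in which the last mover chooses the outcome.

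The second concerns side payments in games. Ellingsen and Paltseva (2016) obtain efficient equilibria through contracts that players sign. Geffner, Oesterheld and Conitzer (2025) use unilateral promises, but limit them to small increments over many rounds. They allow mixed play and show that *some* equilibrium is efficient. Dutta and Siconolfi (2019) obtain efficiency in asynchronous games when transfers are offered anew before each move. We obtain it in all pure equilibria, with one unlimited promise per player made before the game begins. The chair's problem in a simultaneous game is a version of the $k$-implementation problem of Monderer and Tennenholtz (2004), whose construction we borrow. See also Sauerberg and Oesterheld (2024).

The third concerns vote trading. Two competing parties or group leaders need not produce an efficient result (Dekel, Jackson and Wolinsky, 2008; Casella, Palfrey and Turban, 2014). Lazrak and Zhang (2023), and Kavner (2026) for consensus rules, obtain efficiency by allowing coalitions to deviate. We derive it from individual optimization.

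Sections 2 and 3 present the model, and Section 4 examines its assumptions. Section 5 contains the efficiency result and Section 6 its converses. Sections 7 and 8 treat the equilibrium transfers and repeated decisions. Section 9 concludes, and all proofs are in the Appendix.

## 2 The model

A committee $\{1,\dots,I\}$, with $I\ge2$, selects an outcome from a finite set $\mathcal O$. Member $i$ has utility $u_i:\mathcal O\to\mathbb R$. An outcome is *efficient* if it maximizes $W:=\sum_i u_i$. We write $w_i(a)$ for $u_i(a)$ plus the net amount promised so far to $i$ contingent on $a$. Thus $\sum_iw_i=W$ at all times. Member $I$ is the *chair*. We refer to the chair as "she" and to any other member as "he."

*Stage 2: The decision procedure.* Given the final payoffs $w$, the outcome is determined by a procedure of one of three types. Each type comes with a notion of *admissible play*.

**(B) Ballot rule.** Each member $i<I$ submits a strict ranking of $\mathcal O$. The chair picks a ballot from a finite set, which may include a choice of agenda. An arbitrary function maps ballot profiles onto $\mathcal O$. The chair casts her ballot freely, as part of her last move in Stage 1. The other ballots are admissible if they are sincere: $i$ ranks $a$ above $b$ whenever $w_i(a)>w_i(b)$.

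**(G) Sequential game.** The members play a finite game of perfect information without chance moves, and $\mathcal O$ is its set of terminal nodes. The admissible plays are its pure subgame perfect equilibria.

**(N) Simultaneous game.** The members play a finite normal-form game, and $\mathcal O$ is its set of action profiles. The admissible plays are its pure Nash equilibria. For this type only, the chair's last move must leave a game that has such an equilibrium. By Lemma 2 below, she can always do so if she may promise to everyone.

Type (B) includes the *quota rule*, under which a reform $R$ replaces the status quo $S$ if at least $\kappa$ members approve. It also includes weighted voting, plurality and the Borda count. Type (G) includes strategic roll-call voting on any finite agenda, with promises that may depend on individual votes.

*Stage 1: The promises.* A *protocol* is a finite list of turns, the last of which belongs to the chair. Each turn names a speaker $j$ and a set of permitted recipients. Having observed all earlier moves, $j$ promises each permitted recipient $i$ an arbitrary function $t_{ji}:\mathcal O\to\mathbb R_+$. This function is added to $w_i$ and subtracted from $w_j$. Promises cannot be refused or withdrawn. A speaker who promises zero is *silent*.

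A *single round* is a protocol in which members $1,\dots,I$ speak once each, in that order. It is *brokered* if:

- **(a)** every member $j<I$ may promise to at least one later speaker;
- **(b)** no member $j<I$ may promise to an earlier speaker;
- **(c)** the chair may promise to every other member.

For instance, all members may address the chair directly, or backbenchers may address their whips, who then address the chair. An *open floor* is a protocol of any length in which every member has a turn and every speaker may promise to everyone.

## 3 Definition of the equilibria

An *equilibrium* specifies a move at every history of Stage 1, and an admissible play after every complete history, such that no speaker ever gains by changing his move. For types (G) and (N), this is a pure subgame perfect equilibrium of the two-stage game. Ties may be broken in any history-dependent way.

Under a ballot rule, a member who stays silent from some point on can only see his payoffs rise. His equilibrium payoff $y_i$ from any history therefore satisfies

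$$y_i\ge\min_a w_i(a).\tag{1}$$

Lazrak and Zhang show that simultaneous promises may admit no pure Nash equilibrium. This difficulty does not arise here, even though promises are unbounded.

**Lemma 1.** *For every protocol, ballot rule and utility profile, an equilibrium exists.*

## 4 Discussion of the model's assumptions

*The direction of promises.* Condition (b) forbids some voluntary transfers, and one might expect this to reduce welfare. The next result shows what can happen without it.

**Proposition 1 [An open floor can defeat a good reform].** *Three members vote by majority, with $u(S)=(0,0,0)$ and $u(R)=(1,4,-4)$. They speak once each, in order, and may promise to anyone. The reform is efficient and passes in the absence of promises, but it is defeated in every equilibrium.*

The chair opposes the reform and can defeat it by buying the cheaper of the other two votes. Member 2 would rather sell his vote than pay to protect the reform. By promising money to member 1 contingent on $R$, he makes that member's vote the more expensive one, and member 1 can no longer respond. The link from 2 to 1 is the only departure from a brokered round.

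*Pure strategies.* If Stage 2 is played in mixed strategies, no fixed protocol can guarantee efficiency.

**Proposition 2 [Mixed play].** *Two members simultaneously choose $H$ or $T$. Member 1 gets $1$ if the choices match and $-1$ otherwise. Member 2 gets the opposite, plus $\eta$ at $(H,H)$. Promises may depend on the action profile. Allow mixed Nash equilibria in Stage 2, and drop the requirement placed on the chair in (N). If the protocol has $m$ turns and $0<\eta<1/(32m)$, then no equilibrium with nonrandom promises yields the efficient outcome $(H,H)$ with probability one.*

Under mixed play every promise is paid with positive probability. A member can then afford only a concession of the order of the surplus $\eta$ at each turn. Under a deterministic procedure, large promises on outcomes that will not occur cost nothing.

*The chair's ballot.* Lazrak and Zhang require every member to vote sincerely. Under a quota rule, Proposition 3 below remains true if this is required of the chair as well. We verify this in its proof.

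## 5 Equilibrium characterization

A *plan* $z$ is a ballot profile in case (B), and a profile of pure Stage 2 strategies in cases (G) and (N). Let $o(z)$ be its outcome. For $i<I$ we define a set $L_i(z)\subseteq\mathcal O$. In case (B), it consists of $o(z)$ and the outcomes that $z_i$ ranks below $o(z)$. In the other cases, it consists of the outcomes that $i$ can reach when the others follow $z$. These sets do not depend on payoffs. The *price* of member $i$ for plan $z$ is

$$p_i(z):=\max_{b\in L_i(z)}w_i(b).\tag{2}$$

**Lemma 2.** *Fix payoffs $w$ and a plan $z$.*

*(i) If $z$ is admissible at final payoffs $w'$ and $w'_i\ge w_i$, then member $i<I$ receives at least $p_i(z)$.*

*(ii) Suppose that the chair takes her last turn at $w$ and may promise to everyone. For each $\varepsilon\ge0$, she has a move after which $z$ is admissible and gives every $i<I$ at most $p_i(z)+\varepsilon$. If $\varepsilon>0$, no other play is admissible.*

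Consider a history of a single round at which $j$ is about to speak. Using the current payoffs, define

$$G_j(z):=W(o(z))-\sum_{i<j}p_i(z),\qquad V_j:=\max_zG_j(z).$$

Thus $V_j$ is the most that the remaining speakers can share after paying the prices of those who have spoken. For $j<I$, let

$$M_j:=\max_z\,[G_j(z)-p_j(z)],\qquad c_j:=V_j-M_j.$$

The later speakers could share $M_j$ if $j$ stayed silent, and $c_j$ is the remainder.

Member $j$ *caps at* $c$ if, for each outcome $a$, he promises a total of $(w_j(a)-c)^+$ to later speakers. His price then becomes

$$\max_{b\in L_j(z)}\min\{w_j(b),c\}=\min\{p_j(z),c\}\quad\text{for every plan }z.\tag{3}$$

Under the *cap strategies*, every $j<I$ caps at $c_j$, dividing the excess in any way among his permitted later recipients. The chair takes the plans that maximize $G_I$, keeps those among them that maximize $G_{I-1}$, and so on down to $G_1$. She implements one remaining plan by Lemma 2(ii) with $\varepsilon=0$, and that plan is played. Any other move of hers is followed by an arbitrary admissible play.

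**Proposition 3 [Coase theorem].** *Consider a brokered round, any procedure of type (B), (G) or (N), and any utilities.*

*(i) Every equilibrium selects an efficient outcome.*

*(ii) In every equilibrium, from every history at which $j$ speaks, members $j,\dots,I$ together receive $V_j$. If $j<I$, member $j$ receives $c_j$.*

*(iii) The cap strategies form an equilibrium.*

Part (i) places no restriction on the promises that members use. It covers equilibria with bluffs, and with promises far above the promiser's stake. Since it holds for all utilities, it also applies to every protocol that *ends* with a brokered round, whatever was promised before.

**Example 1.** Remove the link from 2 to 1 in Proposition 1. Then $c_1=c_2=1$. Under the cap strategies, member 1 is silent and member 2 promises the chair $3$ contingent on $R$. The chair gets $-1$ from the reform, and it would cost her $1$ to defeat it. The reform passes with payoffs $(1,1,-1)$.

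**Example 2.** Consider a prisoner's dilemma of type (N). Mutual cooperation pays $2$ to each member and mutual defection pays $0$. A lone defector gets $4$ and leaves the other with $-1$. The price of member 1 is $4$ if the chair cooperates and $0$ if she defects. Hence $V_1=4$, $M_1=3$ and $c_1=1$. Every equilibrium has mutual cooperation, with payoffs $(1,3)$.

## 6 Protocols that guarantee efficiency

A *consent rule* is a two-outcome ballot rule under which the reform passes exactly when all of one or two designated members approve. These simple rules suffice to show that each of (a), (b) and (c) is needed.

**Proposition 4 [Characterization of single rounds].** *For a single round, the following are equivalent.*

1. *The round is brokered.*
2. *For all procedures of types (B), (G) and (N) and all utilities, equilibria exist and are all efficient.*
3. *For all consent rules and all utilities, every equilibrium is efficient.*

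One might hope to do without a broker by giving the members many opportunities to reply to each other. With two members, every open floor does guarantee efficiency, because it ends with a brokered round once the chair's consecutive last turns are merged. With more members, none does.

**Proposition 5 [No open floor guarantees efficiency].** *Let $I\ge3$. For every open floor, whatever its finite length and speaking order, there are a consent rule and a utility profile with an inefficient equilibrium.*

A member who can pay someone with no turn left can put part of the gain from the reform out of everyone's reach. Earlier turns do not remove this problem, because a member who tries to forestall it can be deprived of all his gain. The equilibria that we construct for Proposition 5 rely on indifference, whereas the failure in Proposition 1 occurs in every equilibrium.

## 7 Equilibrium implications

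### 7.1 Stability against coalitions

Fix a ballot rule, final payoffs $w^*$ and realized payoffs $y$. A nonempty coalition $\mathcal C$ *blocks* if there are payoffs $\tilde w$, with $\sum_i\tilde w_i=W$ and $\tilde w_i\ge w^*_i$ for $i\notin\mathcal C$, at which some admissible play gives every $i\in\mathcal C$ more than $y_i$. The coalition may thus rewrite its internal promises and make new ones, but it may not withdraw promises made to outsiders. Every deviation allowed by Lazrak and Zhang has this form. Their *strong equilibria* are the profiles that admit no profitable deviation.

**Proposition 6 [Stability].** *For a brokered round and any ballot rule, no coalition blocks the result of the cap strategies. Under a quota rule with $W(R)>W(S)$, the resulting promises form a strong equilibrium in the sense of Lazrak and Zhang.*

### 7.2 Who pays under a quota rule

Let $2\le\kappa\le I$, set $u_i(S)=0$, and write $u_i$ for $u_i(R)$. Assume that $\Delta:=\sum_iu_i>0$. Member $i$ is a *supporter* if $u_i\ge0$ and an *opponent* otherwise. Among the strong equilibria whose promises are contingent on $R$ only, Lazrak and Zhang call *strong minimal* those with the least total net transfer.

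**Proposition 7 [Equilibrium transfers].** *In this setting, consider the brokered round in which each member may promise to all later speakers.*

*(i) Suppose that the cap strategies send every excess to the chair. An opponent $j<I$ receives $u_j$ if $\kappa<I$, and $0$ if $\kappa=I$. A supporter $j<I$ receives*

$$\min\{u_j,\ \Delta-T_j\},$$

*where $T_j$ is the sum of the $\kappa-2$ largest equilibrium payoffs of earlier supporters, or of all of them if there are fewer.*

*(ii) Suppose that there are fewer than $\kappa$ supporters and that they speak first. Then some profile of cap strategies produces a strong minimal equilibrium, in which the supporters pay every opponent exactly his loss.*

The quota and the speaking order never affect the decision, but they do affect who is compensated.

**Example 3.** Lazrak and Zhang consider a majority committee with utilities $-4$, $1$ and $5$. Apply part (i) with the speaking order $5,1,-4$. The strong supporter pays the opponent $3$, which is one of their strong minimal equilibria. With the order $-4,1,5$, the opponent promises the chair $4$ contingent on $S$. The reform passes and no money changes hands.

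## 8 Discussion of repeated decisions

A common objection to a political Coase theorem is that current decisions shift future power, while long-term promises cannot be enforced (Acemoglu, 2003). In our setting, enforcement for one period is enough if behavior is Markov.

Consider a finite set of states. Each state $s$ has its own ballot rule, its own brokered round and chair, and flow utilities $u_i(s,a)$. The next state is drawn from a distribution that depends on $(s,a)$. Members share a discount factor $\delta<1$, and promises concern only the current outcome. In a *Markov equilibrium*, behavior depends only on the current state and the moves of the current period. Ballots are sincere with respect to payoffs that include continuation values.

**Proposition 8 [Repeated decisions].** *A pure Markov equilibrium exists. Every such equilibrium maximizes expected discounted total utility from every state.*

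The passage from one period to many follows the logic of dynamic common agency (Bergemann and Välimäki, 2003). Proposition 3 allows a voting body to take the place of the agent.

## 9 Conclusion

Under complete information and pure strategies, unilateral promises can secure efficiency without coordination and without limits on their size. It is enough that promises flow toward one member, who has the last word and may pay everyone. Among single rounds, this arrangement is the only one that works for all committees.

We have not characterized the efficient protocols that combine several rounds with restricted recipients. Nor have we treated private information. For mixed play, Proposition 2 bounds the number of turns from below, and it remains to be determined when a number that depends on the game makes all equilibria efficient.

## 10 Appendix: Proofs

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. For a function $g$ on $\mathcal O$, $\max g$ and $\min g$ are its extreme values.

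**Proof of Lemma 1.** We use the backward construction of Harris (1985), with polyhedral structure in place of compactness. Call a set *polyhedral* if it is a finite union of closed convex polyhedra. Projections and finite intersections of such sets are polyhedral. By Fourier–Motzkin elimination, so is every closed set defined from finitely many linear inequalities by Boolean operations and quantifiers.

Let there be $m$ turns. Let $E_{m+1}(w)$ consist of the payoff vectors obtained when members $i<I$ vote sincerely and the chair's ballot is a best reply to theirs. In the corresponding continuation, their ballots do not depend on hers. This correspondence has nonempty values and a polyhedral graph.

Suppose that $E_{t+1}$ has these two properties and consists of equilibrium payoffs of the game after turn $t$. Let $j$ speak at turn $t$, and let $w+K$ be the set of payoffs he can reach, where $K$ is a polyhedral cone. Define

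$$U(w):=\bigcup_{d\in K}E_{t+1}(w+d),\qquad \mu(w):=\sup_{d\in K}\ \min\{y_j:y\in E_{t+1}(w+d)\},$$

and let $E_t(w):=\{y\in U(w):y_j\ge\mu(w)\}$.

By (1) and $\sum_iy_i\le\max W$, the correspondence $E_{t+1}$ is locally bounded. Its graph is closed, so the inner minimum is attained and is lower semicontinuous in $w$. Hence $\mu$ is lower semicontinuous. The set $\{(w,y):y_j\ge\mu(w)\}$ is therefore closed, and thus polyhedral. The graph of $U$ is polyhedral by projection, so the graph of $E_t$ is polyhedral.

On $U(w)$ we have $y_i\ge\min w_i$ for $i\ne j$, so $y_j$ is bounded above. It attains its maximum on this polyhedral set, and any maximizer belongs to $E_t(w)$. Finally, each $y\in E_t(w)$ is an equilibrium payoff: follow any deviation of $j$ by the continuation in $E_{t+1}$ that is worst for him. By induction, $E_1(u)$ is a nonempty set of equilibrium payoffs. ∎

**Proof of Proposition 1.** Suppose that the reform passes in an equilibrium with payoffs $y$. Let $R_i$ and $S_i$ be the payoffs from the two outcomes after member 1 has moved, and let $x_i:=R_i-S_i$ be the stake of member $i$. Primes denote the same quantities after member 2 has moved. We have

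$$\sum_i y_i=\sum_i R_i=1,\qquad\sum_i S_i=0,\qquad S_2,S_3\ge0.$$

Moreover, $y_1\ge R_1$, and (1) gives $y_1\ge0$ and $y_i\ge\min\{R_i,S_i\}$ for all $i$.

**Step 1.** We show that $y_2\le1+S_2$. The chair can defeat the reform by buying the vote of member 1, so $y_3\ge S_3'-(x_1')^+$. If $x_1'\ge0$, then $y_1\ge R_1'$ gives $y_1+y_3\ge S_1'+S_3'=-S_2'\ge-S_2$. If $x_1'<0$, then $y_1+y_3\ge S_3'\ge0\ge-S_2$. The claim follows from $\sum_i y_i=1$.

**Step 2.** We show that $y_2\ge R_2-x_3^-$. Let member 2 deviate by promising the chair $x_3^-+\varepsilon$ contingent on $R$. Her stake is then positive. If another member has a positive stake, she can pass the reform at no cost. Otherwise she can buy both votes and keep nearly $1$ more than her payoff from $S$. Either way the reform passes, and member 2 gets at least $R_2-x_3^--\varepsilon$.

**Step 3.** Suppose that $x_3\ge-1$. Member 1 has then promised the chair at least $4+x_3$ contingent on $R$, so $R_1\le-3-x_3$. We obtain the contradiction

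$$0=\sum_i(y_i-R_i)\ge(3+x_3)-x_3^--x_3^+\ge1.$$

**Step 4.** Suppose that $x_3<-1$. Since $x_1'+x_2'=1-x_3'$, the cheaper vote against the reform costs at most $(1-x_3')^+/2$. Thus

$$y_3\ge\min\Big\{S_3',\frac{R_3'+S_3'-1}2\Big\}\ge\min\Big\{S_3,\frac{R_3+S_3-1}2\Big\}>R_3.$$

Together with $y_1\ge R_1$, this gives $y_2<R_2$, and hence $y_2\ge S_2$. By Step 1 we can choose $\xi$ with

$$0\le y_2-S_2<\xi<\min\{x_2,(1-x_3)/2\}.$$

Let member 2 deviate by promising member 1 the amount $x_2-\xi$ contingent on $R$. His own stake becomes $\xi$, and that of member 1 becomes $1-x_3-\xi>\xi$. Since $\xi<-x_3$, the chair strictly prefers buying the vote of member 2 both to buying that of member 1 and to letting the reform pass. Member 2 therefore gets at least $S_2+\xi>y_2$, a contradiction. ∎

**Proof of Proposition 2.** Let $v(w_1)$ be the value of the zero-sum game with matrix $w_1$. At any history, member 1 can secure $v(w_1)$ by staying silent and playing a maximin strategy. Member 2 can likewise secure $-v(w_1)$, because $w_2\ge-w_1$. Expected equilibrium payoffs satisfy $y_1+y_2\le\eta$. Hence $v(w_1)\in[y_1-\eta,y_1]$ along the equilibrium path, and no turn on that path changes $v$ by more than $\eta$.

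Let $B$ be the set of matrices within distance $1/2$ of $u_1$ in the maximum norm. For a matrix in $B$, the two entries of each row or column differ by an amount in $[1,3]$. The optimal strategies therefore give each action probability at least $1/4$. Take $A\le A'$ in $B$. Let $\alpha$ be optimal for the row player in $A$, and $\beta$ for the column player in $A'$. Then

$$v(A')-v(A)\ge\alpha^{\top}(A'-A)\beta\ge\|A'-A\|/16.$$

Each turn moves all entries of $w_1$ weakly in the same direction. Suppose that $\|w_1-u_1\|\le16\eta t$ after $t<m$ turns. If the next move had norm above $16\eta$, its segment would contain a point of $B$ at distance above $16\eta$ from $w_1$. By monotonicity, $v$ would change by more than $\eta$. So the move has norm at most $16\eta$, and by induction the final matrix lies in $B$.

Member 2 then gets at most $\eta-1/2$ at $(H,H)$ and at least $1/2$ at $(H,T)$. Thus $(H,H)$ is not a Nash equilibrium. ∎

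**Proof of Lemma 2.** (i) Admissibility gives $w_i'(o(z))\ge w_i'(b)\ge w_i(b)$ for every $b\in L_i(z)$.

(ii) We specify payoffs $w'_i\ge w_i$ for $i<I$. The chair keeps $W-\sum_{i<I}w_i'$.

**Case (B).** Let $\rho_i(b)$ be the number of outcomes that $z_i$ ranks below $b$. The chair casts $z_I$ and sets

$$w_i'(b):=\max\{w_i(b'):z_i\text{ ranks }b'\text{ no higher than }b\}+\varepsilon\rho_i(b)/|\mathcal O|.\tag{4}$$

This payoff is nondecreasing in $\rho_i(b)$, and strictly increasing if $\varepsilon>0$. It is at most $p_i(z)+\varepsilon$ at $o(z)$.

**Case (G).** A *departure* on the path to a terminal node $b$ is a move that differs from the one prescribed by $z$. Let $n(b)$ count these departures, and let $n_I(b)$ count those made by the chair. For $b\ne o(z)$, let $d(b)$ be the member who makes the last departure. Let $f(b)$ be the terminal node reached if $z$ is followed from that point instead. The path to $f(b)$ has the same departures as the path to $b$, except the last. In particular, $n(b)<|\mathcal O|$.

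By backward induction, $z$ is subgame perfect if

$$w'_{d(b)}(f(b))\ge w'_{d(b)}(b)\quad\text{for all }b\ne o(z),\tag{5}$$

and it is the only subgame perfect equilibrium if all these inequalities are strict.

Let $D_i(b)$ consist of $b$ and the terminal nodes from which repeated application of $f$ leads to $b$ while removing only departures by $i$. Then $D_i(o(z))=L_i(z)$. For a large constant $K$, set

$$w_i'(b):=\max_{D_i(b)}w_i+Kn_I(b)+\varepsilon\big(1-n(b)/|\mathcal O|\big).$$

This is at least $w_i(b)$, and it equals $p_i(z)+\varepsilon$ at $o(z)$. If $d(b)=i<I$, then $D_i(b)\subseteq D_i(f(b))$, $n_I(b)=n_I(f(b))$ and $n(b)=n(f(b))+1$. So (5) holds, strictly if $\varepsilon>0$. If $d(b)=I$, then $n_I(b)=n_I(f(b))+1$, so (5) holds strictly for large $K$.

**Case (N).** Set $w_i'(z):=p_i(z)+\varepsilon$. For $b\ne z$, set $w_i'(b):=K$ if $b_i=z_i$, and $w_i'(b):=w_i(b)$ otherwise. For large $K$, the action $z_i$ is dominant for each $i<I$, strictly so if $\varepsilon>0$. A unilateral deviation by the chair to a profile $b$ leaves her $W(b)-(I-1)K$. Hence $z_I$ is her unique best reply. ∎

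**Proof of Proposition 3.**

**Step 1: Upper bounds.** Fix a history at which $j$ speaks. The payoffs of members $i<j$ can only rise afterwards. By Lemma 2(i), any continuation that ends with a plan $z$ satisfies

$$\sum_{i\ge j}y_i\le G_j(z)\le V_j.\tag{6}$$

Let $j<I$, and use primes for quantities after his move. By condition (b), the move leaves the prices of earlier members unchanged. It can only lower his own price. Hence $G'_{j+1}=G_j-p_j'\ge G_j-p_j$, and $V_{j+1}'\ge M_j$. By (6),

$$\sum_{i>j}y_i=V'_{j+1}\quad\Longrightarrow\quad y_j\le c_j.\tag{7}$$

**Step 2: All equilibria.** We prove (ii) by backward induction. By Lemma 2(ii), the chair can secure $V_I-(I-1)\varepsilon$ for every $\varepsilon>0$. With (6), she gets exactly $V_I$.

Assume that (ii) holds for $j+1$. By (7), member $j$ gets at most $c_j$. Suppose that he caps at some $c<c_j$, which condition (a) allows. By (3),

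$$V'_{j+1}=\max_z\,[G_j(z)-\min\{p_j(z),c\}]=\max\{M_j,V_j-c\}>M_j.$$

By the induction hypothesis and (6), the plan $z$ that follows satisfies $G'_{j+1}(z)=V'_{j+1}$. If $p_j(z)\le c$, we would have $G'_{j+1}(z)=G_j(z)-p_j(z)\le M_j$, which is impossible. Thus $p_j'(z)=c$, and member $j$ gets at least $c$ by Lemma 2(i).

Since $c<c_j$ is arbitrary, his equilibrium payoff is $c_j$. After his equilibrium move, the later members get at least $M_j$. The total for $j,\dots,I$ is therefore at least $V_j$, and equality follows from (6). This proves (ii). Every outcome is attained by some plan, so $V_1=\max W$, and (i) follows.

**Step 3: Existence.** Take any history at which $j$ speaks, and suppose that the cap strategies are followed from there. For $k\ge j$, let $Z_k$ be the set of maximizers of $G_k$ along this continuation. When $k<I$ caps at $c_k$, equation (3) gives

$$G_{k+1}=\max\{G_k-p_k,\ G_k-c_k\},\qquad V_{k+1}=V_k-c_k.$$

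Hence $Z_k\subseteq Z_{k+1}$, and the capped price of $k$ equals $c_k$ on $Z_k$. Since $Z_j\subseteq\dots\subseteq Z_I$, the chair's rule selects a plan in $Z_j$. Each $k$ with $j\le k<I$ receives $c_k$, and the chair receives $V_I$. These payoffs sum to $V_j$.

This holds after every history. By (7), no deviation gives a member $j<I$ more than $c_j$. By (6), no deviation gives the chair more than $V_I$. This proves (iii).

**Step 4: A sincere chair under a quota rule.** A sincere ballot is a best reply to any ballots of the others, so the chair's guarantee in Step 2 is preserved. Suppose that her planned ballot in Step 3 is insincere. Replace it by the sincere one, keeping the other ballots fixed. If this changed the outcome, she would get more than $V_I$, contrary to (6). So Step 3 is preserved too. ∎

**Proof of Proposition 4.** Proposition 3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. For a round that is not brokered, we construct an inefficient equilibrium under a consent rule. In each case one member has utility $2$ from $R$, another has utility $-1$ from $R$, and all other utilities are zero. Thus $W(R)=1>W(S)=0$.

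**Case 1: (a) fails for a member $j$.** Let the chair alone decide, with $u_j(R)=2$ and $u_I(R)=-1$. By Lemma 1, the protocol in which $j$ must be silent has an equilibrium. Extend it to the original protocol by having $j$ stay silent, and having all later speakers act as if he had done so.

This is an equilibrium. Promises by $j$ reach only members who have already spoken and whose ballots do not matter, so they change no later incentive and cannot benefit him. If the reform passed, $j$ would get at least $2$. Every other member can secure $0$, so the total would exceed $W(R)$. Hence the reform fails.

**Case 2: The chair may not promise to some $j<I$.** Let $j$ alone decide, with $u_j(R)=-1$ and $u_I(R)=2$. Take an equilibrium of the protocol in which the chair must be silent. Extend it by letting the ballot of $j$ ignore her promises, which cannot alter $w_j$. Silence is then optimal for her. If the reform passed, she would get at least $2$, and all others can again secure $0$. Hence the reform fails.

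**Case 3: (a) and (c) hold, but (b) fails.** Let $k<I$ be the last member before the chair who may promise to an earlier speaker. Let the reform require the approval of $k$ and the chair. We first show that the cap strategies remain an equilibrium.

The payoffs computed in Step 3 of the preceding proof remain valid from every history. Members after $k$ cannot gain by deviating, by (6) and (7). Consider $j\le k$, and put $g:=\sum_{i\ge j}w_i$ and $h:=\sum_{i>j}w_i$. The ballots of earlier members do not matter, so a plan can have each of them rank its outcome last. Therefore $V_j=\max g$.

If $j<k$, his own ballot does not matter either. Then $M_j=\max h$, and after any move of his, $V'_{j+1}=\max h'\ge M_j$. By (6), he gets at most $c_j$.

If $j=k$, a plan with outcome $R$ must pay him $\max w_k$. A plan with outcome $S$ need only pay him $w_k(S)$, because the chair can reject the reform alone. Thus $M_k=\max\{g(R)-\max w_k,\ h(S)\}$. Treating the cases $g(R)\ge g(S)$ and $g(R)<g(S)$ separately gives

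$$c_k=\min\{\max w_k,\ \max g-h(S)\}.\tag{8}$$

After any move, $k$ is paid only his new price, which is at most $\max w_k$. The later members get at least $h(S)$, which leaves him at most $\max g-h(S)$. So he cannot get more than $c_k$, and the cap strategies form an equilibrium.

Now let $u_k(R)=-1$ and $u_I(R)=2$. On the equilibrium path, the members before $k$ are silent and get $0$, and $c_k=0$. Change the move of $k$ at this one history: he promises $2$ contingent on $R$ to an earlier speaker. The later members can now share at most $-1$ under $R$, and $0$ under $S$. The reform fails, and members $1,\dots,k$ still get $0$. No incentive constraint has changed, so this is an inefficient equilibrium. ∎

**Proof of Proposition 5.** Label the members so that $k=I-1$ is the last speaker other than the chair. Let the reform require the approval of $k$ and the chair, and call all other members *bystanders*. A member is *active* if he has a turn left, counting the current one. Let $g$ be the sum of the current payoffs of the active members.

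**Step 1: Reference strategies.** Keep track of a target outcome, initially $R$. At the start of the last turn of each member other than the chair, reset the target to a maximizer of $g$. Leave it unchanged if it already is one. Members are silent before their last turns, at which they act as follows.

- A bystander $d$ computes $h:=g-w_d$ and promises $\max h-h(a)$ contingent on each $a$. The recipient is the chair if the most recent nonzero promise by either $k$ or the chair was made by $k$. Otherwise the recipient is $k$. After this promise, the payoffs of the remaining active members have a constant sum.
- Member $k$ caps at $c_k$, in favor of the chair.
- The chair implements a maximizer of $G_I$ with $\varepsilon=0$, choosing one with the target outcome if possible.

**Step 2: Payoffs.** Suppose that these strategies are followed from some history on.

If only $k$ and the chair are active, then $Z_k\subseteq Z_I$, so the target chosen at the last turn of $k$ is implemented. By (8),

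$$y_k=\min\{\max w_k,\ \max g-w_I(S)\},\qquad y_I=\max\{g(R)-\max w_k,\ w_I(S)\}.\tag{9}$$

If some bystander is active, let $d$ be the first to take his last turn. After that turn $g$ is constant at each stage, so the target never changes again. The active members together receive $\max g$, and $d$ receives $\max g-\max(g-w_d)$. Every other active bystander $e$ receives $\min w_e$. By (9) with constant $g$, member $k$ and the chair each receive their current payoff from $S$, plus whatever the bystanders later promise them contingent on $S$.

**Step 3: The reference strategies form an equilibrium.** First consider a promise made before a last turn. If a bystander $d$ makes it, then $\max g$ and $\min w_d$ weakly fall, while $\max(g-w_d)$ weakly rises. He does not gain. If $k$ or the chair makes it while a bystander is active, the promiser receives nothing further from the bystanders. The promiser then gets at most his or her current payoff from $S$, which is no gain. If only $k$ and the chair are active, it weakly lowers the promiser's expression in (9). If only the chair is active, it weakly lowers $V_I$.

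Next consider last turns. After any move by a bystander $d$, the other active members receive at least $\max(g-w_d)$, so he does not gain. The argument following (8) applies to $k$. The chair's move is optimal by (6).

**Step 4: An inefficient path.** Let $q\in\{k,I\}$ be the speaker immediately after the last turn of any bystander. Give $q$ utility $-1$ from $R$, and give the other member of $\{k,I\}$ utility $2$ from $R$. All other utilities are zero.

Prescribe silence up to that turn, at which $q$ promises a bystander $2$ contingent on $R$. After this promise, or after any departure from the prescribed path, the reference strategies are used. On the path, $k$ and the chair can share only $-1$ under $R$. The reform fails and everyone gets $0$.

A bystander who departs receives no payment and gets at most $0$. If $k$ or the chair departs while a bystander is active, that member gets at most $0$, by Step 3. If $q$ departs at the designated turn, $q$ gets at most $\max w_q=0$, by (9) or the argument following (8). This is therefore an equilibrium, and it is inefficient. ∎

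**Proof of Proposition 6.** Let $p_i$ and $G_I$ be computed at the chair's turn. Every $i<I$ has capped at his equilibrium payoff, so $p_i\le y_i$. Formula (4) with $\varepsilon=0$ also gives $w^*_i\le y_i$ at all outcomes. Consider a deviation by $\mathcal C$ that leads to a plan $z$, with outcome $b$ and payoffs $\tilde y$.

If $I\notin\mathcal C$, then

$$\sum_{i\in\mathcal C}\tilde y_i\le W(b)-\sum_{i\notin\mathcal C}w_i^*(b)=\sum_{i\in\mathcal C}w_i^*(b)\le\sum_{i\in\mathcal C}y_i.$$

If $I\in\mathcal C$, Lemma 2(i) and $y_I=V_I$ give

$$\sum_{i\in\mathcal C}\tilde y_i\le W(b)-\sum_{i\notin\mathcal C}p_i(z)=G_I(z)+\sum_{i\in\mathcal C\setminus\{I\}}p_i(z)\le\sum_{i\in\mathcal C}y_i.$$

So $\mathcal C$ does not block.

Lazrak and Zhang have all members vote sincerely, with ties broken for $R$. It remains to check that the reform passes at $w^*$ under this convention. It passes with a sincere chair, by Step 4 of the proof of Proposition 3. Moving indifferent votes to $R$ cannot defeat it. ∎

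**Proof of Proposition 7.** (i) We argue by induction on $j$. We also show that the payoffs of earlier supporters are non-negative and that any $\kappa-1$ or fewer of them sum to at most $\Delta$.

By the induction hypothesis, each earlier opponent $i$ has the constant price $c_i$. Each earlier supporter $i$ has price $c_i$, except that his price is $0$ if he votes for a reform that fails. Put $C:=\sum_{i<j}c_i$. Then $G_j=\Delta-C$ on plans with outcome $R$. On plans with outcome $S$, $G_j+C$ is the sum of the $c_i$ over the earlier supporters who vote for $R$. There are at most $\kappa-1$ of them, so $V_j=\Delta-C$.

Suppose that $j$ is an opponent. If $\kappa<I$, the reform can pass against his vote, at his lowest possible price $u_j$. Hence $c_j=u_j$, and his capped payoff is constant. If $\kappa=I$, his price is $0$ in every plan, so $c_j=0$.

Suppose that $j$ is a supporter. His price is $u_j$ unless he votes for a reform that fails. In that case his price is $0$, and at most $\kappa-2$ others vote with him. Therefore $M_j=\max\{\Delta-u_j,T_j\}-C$, which gives the formula. Since $0\le c_j\le\Delta-T_j$, the induction hypothesis is preserved.

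(ii) Let the supporters address their excesses to opponents only. The formula in (i) still applies to them, and $T_j$ now includes all earlier supporters. Their payoffs therefore sum to $\Delta$. Their excesses are contingent on $R$ and sum to the opponents' total loss. Divide these excesses so that each opponent's loss is covered exactly.

Every opponent now has payoff zero at both outcomes. The opponents before the chair are silent, and the chair can select unanimous approval without any promise. By Proposition 6, the result is a strong equilibrium. The opponents are numerous enough to defeat the reform. In any strong equilibrium with promises contingent on $R$ only, they must therefore receive at least their total loss (Lazrak and Zhang, 2023, Proposition 2 and Section 7.1). So the total transfer is minimal. ∎

**Proof of Proposition 8.** Given continuation values $v$, the game in state $s$ is a brokered round with utilities

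$$u_i(s,a)+\delta\,\mathbb E[v_i(s')\mid s,a].$$

In a Markov equilibrium, Proposition 3 shows that $\bar v:=\sum_iv_i$ satisfies

$$\bar v(s)=\max_a\Big\{\sum_iu_i(s,a)+\delta\,\mathbb E[\bar v(s')\mid s,a]\Big\}.$$

The unique solution of this Bellman equation is the maximal discounted total utility.

For existence, fix in each state a permitted later recipient for each member other than the chair. Let $\Phi(v)$ collect the payoffs of the cap strategies in the games above. The map $\Phi$ is built from sums, maxima and minima, so it is continuous. Put $K:=\max_{i,s,a}|u_i(s,a)|/(1-\delta)$. By (1) and feasibility, $\Phi$ maps the compact convex set

$$\Big\{v:\ v_i(s)\ge-K\ \text{ and }\ \sum_lv_l(s)\le IK\ \text{ for all }i,s\Big\}$$

into itself. By Brouwer's theorem it has a fixed point $v$, and the corresponding cap strategies have value $v$. No deviation within a period raises the current payoff plus the discounted continuation value. Since $v$ is bounded, iterating this inequality rules out deviations over any number of periods. ∎
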